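# Worst-case Rates of Stochastic Decomposition for Strongly Convex Two-stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic decomposition (SD) for two-stage programs with a strongly convex quadratic first stage and a linear second stage. Liu and Sen asked whether SD has non-asymptotic guarantees like those of stochastic approximation, whose optimality gap after $N$ samples is $O(N^{-1})$ in every dimension. We show that it does not. With their diminishing step sizes, SD can converge to a non-optimal point of a three-variable problem that satisfies all their assumptions. Over normalized problems of unrestricted size, no step-size rule guarantees a gap of smaller order than $N^{-1/2}$, and no fixed finite step size guarantees any rate at all. Among constant step sizes, even those tuned to $N$, the best guarantee for the average expected gap of the first $N$ incumbents is exactly of order $N^{-1/4}$. It is attained by deleting the proximal term, provided that recourse estimates are truncated at their known lower bound zero. Finally, deleting the proximal term and changing the cut update gives a version of SD with the optimal rate $O(N^{-1})$.

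## 1 Introduction

In a two-stage stochastic program, a decision is made before the uncertain data are observed, and a recourse problem is solved afterwards. Evaluating one decision exactly requires one optimization problem per scenario. Practical algorithms therefore sample, and they are judged by how many samples and second-stage solves they need.

### 1.1 Sampling methods

Sample average approximation (SAA) fixes a sample and solves the resulting deterministic problem. Stochastic approximation (SA) takes one subgradient step per sample. The stochastic decomposition (SD) algorithm of Higle and Sen [5, 6] lies between them. It draws one scenario per iteration, stores the optimal dual vertex, and uses the stored vertices to re-estimate all earlier scenarios. A small bundle of cuts, a proximal term and an incumbent test then determine the next decision. The method performs well on large instances [15].

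For strongly convex problems, SA has expected gap $O(N^{-1})$ and expected distance to the solution $O(N^{-1/2})$, with constants independent of the dimension [9, 13]. These rates are optimal [1]. Complexity bounds are also known for deterministic proximal bundle methods [4, 7], for stochastic bundle methods that average fresh linearizations [10, 11], and for sampled L-shaped methods [2]. None of these analyses covers SD.

### 1.2 Known rates and contributions

Liu and Sen [12] extended SD to quadratic objectives and proposed step sizes $\tau/(k+1)$. They stated that the incumbents converge to the solution. Under sharpness and local regularity, they also stated the rate $O(N^{-1})$ for the expected distance, which is used in [3]. They left two questions open: whether SD has a non-asymptotic guarantee like that of SA without assumptions at the solution, and how the step size affects its behavior.

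We answer the first question negatively, and we determine the best worst-case rate that a constant step size can give. Table 1 summarizes the results. Its second row contradicts Proposition 3 and Theorem 12(b) of [12] as stated there.

Table 1: Worst-case optimality gap after $N$ iterations, over the problem class of Section 2.

| Method | Step sizes | Gap | Reference |
|---|---|---|---|
| SA with averaging | of order $1/k$ | $\Theta(N^{-1})$ | [1, 9] |
| SD | $\tau/(k+1)$ as in [12] | need not tend to $0$ | Theorem 1 |
| SD | any rule | $\Omega(N^{-1/2})$ | Proposition 2 |
| SD | any fixed $\alpha<\infty$ | $\Theta(1)$ | Theorem 7(a) |
| SD | best constant $\alpha\in(0,\infty]$ for the horizon $N$ | $\Theta(N^{-1/4})$ | Theorem 7(b) |
| Modified SD with averaging | none | $O(N^{-1})$ | Theorem 8 |

For SD, the gap is averaged over the first $N$ incumbents. Theorem 1 concerns one fixed problem. The other lower bounds use problems whose size grows polynomially with $N$, so they do not contradict convergence on a fixed problem with constant steps.

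Two features of SD cause these results. First, old cuts are multiplied by $(k-1)/k$ in iteration $k$, so they fade before enough of them can be combined. Second, a new dual vertex can raise the estimate at the incumbent. The incumbent test can then be passed without progress, and moving the proximal center discards information.

Section 2 describes the problem. Section 3 states the algorithm and the counterexample to convergence. Section 4 establishes the worst-case rates, and Section 5 presents the modified algorithm. Section 6 discusses what remains open.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{t,0\}$. The projection onto $X$ is $P_X$.

### 2.1 The two-stage program

We consider

$$\min_{x\in X}\ f(x)\triangleq q(x)+\mathbf E[h(x,\tilde\omega)],\qquad q(x)=\tfrac12x^\top Qx+c^\top x, \tag{1}$$

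$$h(x,\omega)\triangleq\min\{d^\top y:\ Dy=\xi(\omega)-C(\omega)x,\ y\ge0\}. \tag{2}$$

The standing assumptions are those of [12].

(A1) $Q\succeq\mu I$ for some $\mu>0$.

(A2) $X$ is a nonempty polytope, and the set of outcomes is compact.

(A3) $h(x,\omega)$ is finite for $x\in X$.

(A4) $h(x,\omega)\ge0$ for $x\in X$.

Let $x^*$ be the solution and $f^*=f(x^*)$. The rate in [12] is stated under five more assumptions:

(B1) The constraints active at $x^*$ are linearly independent.

(B2) $h(\cdot,\omega)$ is Lipschitz, with an integrable constant.

(B3) $h(\cdot,\omega)$ is differentiable on a common neighborhood of $x^*$.

(B4) $f(x)\ge f^*+\rho\|x-x^*\|$ on $X$ for some $\rho>0$.

(B5) Strict complementarity holds at $x^*$.

### 2.2 Dual pieces and normalization

We take $D$ to have full row rank. Each vertex $\pi$ of $\{\pi:D^\top\pi\le d\}$ gives an affine function $\pi^\top(\xi(\omega)-C(\omega)x)$, which we call its *piece* in scenario $\omega$. On $X$, the function $h(\cdot,\omega)$ is the maximum of these pieces.

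Conversely, given finitely many functions $A_l(x,\omega)$ that are affine in $x$, we have

$$\min\{y_0:\ y_0-y_l=A_l(x,\omega)\ \text{for all } l,\ y\ge0\}=\max\{0,\max_lA_l(x,\omega)\}. \tag{3}$$

The dual vertices of (3) are zero and the coordinate vectors. We may therefore specify an instance by listing its rows $A_l$.

Let $\mathcal P(G,\mu)$ be the class of instances, of any size, that satisfy (A1)–(A4) and for which

$$\|\nabla q\|\le G\ \text{ on }X,\qquad \text{every piece is $G$-Lipschitz},\qquad h\le G^2/\mu\ \text{ on }X.$$

Every instance with bounded data belongs to such a class. Measuring decisions in units of $G/\mu$ and costs in units of $G^2/\mu$ maps it to $\mathcal P(1,1)$, and maps a step size $\alpha$ to $\mu\alpha$. We use this rescaling freely.

For $\alpha\in(0,\infty]$, put

$$a=\frac{\mu\alpha}{1+\mu\alpha},\qquad b=1-a,$$

with $a=1$ when $\alpha=\infty$. An infinite step size means that the proximal term is absent.

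## 3 The Stochastic Decomposition Algorithm

### 3.1 Statement of the algorithm

After $k$ iterations, SD has samples $\omega^1,\dots,\omega^k$ and a set $V_k$ of dual vertices. Define

$$\underline h_{k,i}(x)=\max\Big\{0,\ \max_{\pi\in V_k}\pi^\top(\xi(\omega^i)-C(\omega^i)x)\Big\},\qquad \varphi_k=q+\frac1k\sum_{i=1}^k\underline h_{k,i}, \tag{4}$$

and $\varphi_0=q$. The *cut at $x$* is obtained by selecting, for each $i\le k$, an affine function that attains $\underline h_{k,i}(x)$, and averaging these functions.

**Algorithm 1 (SD).** Choose $\hat x^0\in X$, $r\in(0,1)$ and $\alpha_0$. Start with the single cut $0$, with $f_0=q$ and $V_0=\emptyset$. For $k=1,2,\dots$:

1. Compute the candidate $x^k=\operatorname{argmin}_{x\in X}\{f_{k-1}(x)+\|x-\hat x^{k-1}\|^2/(2\alpha_{k-1})\}$ and the multipliers of the cuts.
2. Draw $\omega^k$ independently. Obtain $V_k$ by adding an optimal dual vertex of (2) at $(x^k,\omega^k)$.
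3. Delete the cuts with zero multiplier, and multiply the others by $(k-1)/k$.
4. Add the cuts at $x^k$ and at $\hat x^{k-1}$. Let $f_k$ be $q$ plus the maximum of the cuts.
5. Accept the candidate, setting $\hat x^k=x^k$, if
$$f_k(x^k)-f_k(\hat x^{k-1})\le r\,[f_{k-1}(x^k)-f_{k-1}(\hat x^{k-1})]. \tag{5}$$
Otherwise set $\hat x^k=\hat x^{k-1}$.
6. Choose $\alpha_k$.

The step-size rule of [12] is

$$\alpha_0=\tau,\qquad \alpha_k=\frac{\tau}{k+1}\ \text{ after an acceptance},\qquad \alpha_k=\alpha_{k-1}\ \text{ otherwise}. \tag{6}$$

Ties in (4) are broken by an arbitrary fixed ordering of the vertices. The truncation at zero in (4) does not appear in [12]. We need it only for the upper bound in Proposition 6, and it has no effect in any of our examples.

Some descriptions of SD also solve (2) at $(\hat x^{k-1},\omega^k)$ in step 2. We call this the *two-solve version*. All our results on Algorithm 1, except Proposition 2(b), hold for both versions.

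The estimates $\underline h_{k,i}$ are nonnegative and nondecreasing in $k$. Consequently,

$$f_k\le\varphi_k\le q+\frac1k\sum_{i=1}^kh(\cdot,\omega^i),\qquad f_k=\varphi_k\ \text{ at } x^k\text{ and }\hat x^{k-1}. \tag{7}$$

The right side of (5) is never positive. The multipliers in step 1 sum to one, and we call the corresponding combination of cuts the *aggregate cut*. If $q=\frac12\|x\|^2$ and the aggregate cut has gradient $\bar g$, then

$$x^k=P_X(b\,\hat x^{k-1}-a\,\bar g), \tag{8}$$

where $a$ and $b$ correspond to $\alpha_{k-1}$.

### 3.2 Failure of convergence with diminishing steps

The convergence statement in [12] is taken over from the analysis of regularized SD [6, 15]. That analysis does not extend to (6).

**Theorem 1** (Non-convergence). *For every $\tau>0$ and $r\in(0,1)$, there are a starting point and an instance with three first-stage variables, one scenario and $Q=I$, such that (A1)–(A4) and (B1)–(B5) hold and the incumbents of Algorithm 1 with rule (6) converge to a non-optimal point.*

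*Proof.* Write $x=(t,z)\in\mathbb R\times\mathbb R^2$. Let $v_1,v_2,v_3$ be unit vectors with sum zero, and put $Y(z)=\max_iv_i^\top z\ge\|z\|/2$. Take $q=\frac12\|x\|^2$ and the rows $B+v_i^\top z$, with $B=8\tau$. Start at $\hat x^0=(\theta,0)$, where $\theta^2=r/64$. We first run the algorithm without constraints.

Both new cuts are exact at their points in every iteration. Hence $f(\hat x^k)$ is nonincreasing, which gives $\|\hat x^k\|\le\theta\le1/8$. By (8), the candidate is within $2a$ of the incumbent, and its first coordinate is $b$ times that of the incumbent.

Let $j$ be the last accepted iteration before $k$, with $j=0$ if there is none. Call iteration $k$ *quick* if $2\le k\le2(j+1)$. In a quick iteration, $a<\tau/(j+1)\le2\tau/k$. The cut of $f_{k-1}$ that is exact at the incumbent has value at least $h(x^k)-4a$ at $x^k$. Every cut created before iteration $k-1$ has value at most

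$$\frac{k-2}{k-1}h(x^k)\le h(x^k)-\frac B{k-1}<h(x^k)-4a.$$

Thus only the two newest cuts can be active. The aggregate gradient is a convex combination of two vectors $(0,v_i)$, so its norm is at least $1/2$. It follows that $\|x^k-\hat x^{k-1}\|\ge a/4$. By strong convexity,

$$f_{k-1}(\hat x^{k-1})-f_{k-1}(x^k)\ge\frac{\|x^k-\hat x^{k-1}\|^2}{2a}\ge\frac a{32}.$$

An accepted quick iteration therefore lowers $f$ by at least $2a\theta^2$.

Any accepted iteration lowers $t^2/2$ by at most $a\theta^2$. The quantity $\frac12\|z\|^2+Y(z)$ thus falls by at least $a\theta^2$ in an accepted quick iteration, and rises by at most $a\theta^2$ in any other accepted iteration. It is nonnegative and starts at zero. Hence the sum of $a$ over accepted quick iterations is at most its sum over the other accepted iterations.

The latter sum is at most $3\tau$. Indeed, iteration 1 contributes at most $\tau$, and along the remaining ones $j+1$ at least doubles. So the sum of $a$ over all accepted iterations is at most $6\tau$, and the incumbents converge. Since $1/b=1+\alpha$ and $\alpha\le(1+\tau)a$, all candidates and incumbents satisfy

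$$4t_0\le t\le\tfrac18,\qquad \|z\|\le2,\qquad\text{where } t_0=\frac{\theta e^{-6\tau(1+\tau)}}{4(1+\tau)}.$$

Now let

$$X=\{(t,z):\ t\le1,\quad v_i^\top z\le(t-t_0)/t_0\ \text{ for } i=1,2,3\},$$

and add the row $B+t_0(2t_0-t)/2$. All iterates are interior to $X$, and the new row is strictly below $h$ at each of them. The run is therefore unchanged.

Near the vertex $x^*=(t_0,0)$, only the new row is maximal, and $\nabla f(x^*)=(t_0/2,0)$. The three active normals $(-1/t_0,v_i)$ are linearly independent, and each has multiplier $t_0^2/6>0$. Moreover, on $X$ we have $f(x)-f(x^*)\ge t_0(t-t_0)/2$ and $\|z\|\le2(t-t_0)/t_0$. Thus $x^*$ is the solution and (B1)–(B5) hold. Every incumbent is at distance at least $3t_0$ from $x^*$. □

The example does not depend on zero being a loose lower bound for $h$. One can replace $B$ by $Bs$, where $s\in[0,1]$ is a fourth variable with initial value $1$ and first-stage cost $s^2/2-(B+2)s$. Then $s$ stays at $1$, while $\min_Xh=0$.

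## 4 Worst-case Convergence Rate of SD

We first prove a lower bound for all step-size rules. We then show how a run with a constant step can be prescribed in advance, and derive stronger lower bounds. A matching upper bound completes the analysis. Throughout, $c_r$ and $C_r$ denote positive constants that depend only on $r$.

The first example uses the maximum function familiar from oracle lower bounds [14]. Its dimension is only of order $\sqrt N$, because the obstruction is the fading of cuts.

**Proposition 2** (Arbitrary step sizes). *There is an absolute constant $c_1>0$ with the following properties.*

*(a) For every $N$ and $\bar a\in(0,1]$, there are an instance in $\mathcal P(G,\mu)$ and a starting point such that, for every step-size rule that keeps $a\le\bar a$ and every $k\le N$,*

$$f(\hat x^k)-f^*=\frac\mu2\|\hat x^k-x^*\|^2\ge\frac{c_1G^2}{\mu(1+\sqrt{\bar aN})}.$$

*The choice $\bar a=1$ covers all rules, including adaptive and randomized ones.*

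*(b) Consider the one-solve version, with a rule that keeps $a\ge\underline a>0$ until its second acceptance. For every $N$, there are an instance in $\mathcal P(G,\mu)$ and a starting point such that, with probability at least $1/2$, each of the first $N$ incumbents has gap at least $c_1\underline aG^2/(\mu N^{1/4})$.*

*Proof.* (a) Let $n=\lceil2\sqrt{\bar aN}\rceil+3$ and $X=\{x\in\mathbb R^n_+:\sum_ix_i\le1\}$. Take $q=\frac12\|x\|^2$, the rows $2-x_i$ for $i\in[n]$, and $\hat x^0=0$. The solution is $x^*=(1/n,\dots,1/n)$, and $f(0)-f^*=\frac12\|x^*\|^2=1/(2n)$. The first candidate is $0$.

Suppose that $\hat x^k=0$ for some $1\le k<N$, and write $x=x^{k+1}$. Each nonzero cut of $f_k$ has the form $\sigma(2-x_i)$, with scale $\sigma\in\{1/k,\dots,1\}$. At most two cuts have the same scale. By (8), $x=-a\bar g$. Thus $\sum_ix_i\le a$, and $x_i>0$ only if a cut on coordinate $i$ is active.

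Assume that every $x_i$ is positive. Let $\nu\ge1$ be the common value of the active cuts, and choose an active cut of scale $\sigma_i$ for each $i$. Then $x_i=2-\nu/\sigma_i$. Coordinates with different scales differ by at least $1/k$. Therefore

$$\bar a\ge\sum_ix_i\ge\frac1k\sum_{l=0}^{n-1}\lfloor l/2\rfloor\ge\frac{n(n-2)}{4N}>\bar a,$$

a contradiction. So some coordinate vanishes, and $f(x)=f(0)+\frac12\|x\|^2>f(0)$. The estimates at $x$ and at $0$ are exact, so the candidate is rejected. The incumbent stays at $0$, and rescaling proves (a).

(b) Use the same construction with $\bar a=1$, two equally likely scenarios, and one more row. That row equals $1$ in the first scenario, and $2+(\underline a/4-\sum_ix_i)/\sqrt n$ in the second.

Suppose that $\omega^1$ is the first scenario. Then the new row is not stored in iteration 1. In every later iteration, the active cuts have scale at least $\nu/2\ge1/2$, so $\sum_ix_i\ge\underline a/2$ at the candidate. The new row is below $2$ there and is again not stored. Hence the incumbent stays at $0$, where the gap is at least $\underline a/(8\sqrt n)$. □

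Part (a) answers the question of [12]. No step-size rule guarantees a distance of smaller order than $N^{-1/4}$, whereas SA guarantees $N^{-1/2}$. Part (b) applies to every schedule that, like (6), changes the step only after an acceptance.

We turn to constant steps. The next lemma realizes a prescribed sequence of cuts, acceptances and rejections as a run of SD. Its essential condition is (10), which makes each cut inactive once its successor has been added.

Fix $\mu=1$, a step $\alpha\in(0,\infty]$ and $N\ge2$. A *plan with parameters $(K,\eta,\Lambda)$*, where $K$ is a positive integer, $0<\eta\le1$ and $\eta\le\Lambda\le K\sqrt{a\eta}$, consists of the following objects.

- A set $S\subseteq[N]$ containing $1$. Writing $\iota(k)=\max\{j\in S:j\le k\}$, we require $k-\iota(k-1)\le K$ for $2\le k\le N$.
- Affine functions $\gamma_1,\dots,\gamma_N$ on a Euclidean space, with gradients $g_k$ of norm at most one.

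The points $w^1=0$ and $w^{k+1}=b\,w^{\iota(k)}-a\,g_k$ must satisfy

$$|\gamma_k(w^j)|\le\Lambda,\qquad\|w^j\|^2\le\Lambda\qquad(k\le N,\ j\le N+1), \tag{9}$$

$$\gamma_{k-1}(w^{k+1})\le\gamma_k(w^{k+1})-\eta+1/N\qquad(2\le k\le N). \tag{10}$$

A *hidden cost* is a nonnegative, convex, 1-Lipschitz function $\psi$ with $\psi(w^k)=0$ for $k<N/2$. Fix 1-Lipschitz affine minorants $\psi_k$ of $\psi$ that are exact at $w^k$, taking $\psi_k\equiv0$ whenever $\psi(w^k)=0$. The hidden cost has *overlap* $p\ge1$ if, for each $k\le N$, at most $p$ indices $i$ satisfy $\psi_i(w^k)>0$.

**Lemma 3** (Prescribed runs). *There are $c_0,C_0>0$, depending only on $K$ and $r$, with the following property. Consider a plan and a hidden cost $\psi$ that is either identically zero or has overlap $p$ with $p\sqrt\Lambda\le c_0\eta N$. Then there are an instance in $\mathcal P(C_0,1)$ with $N^3$ rows and a starting point such that, with probability at least $1/2$, Algorithm 1 with constant step $\alpha$ satisfies*

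$$f(\hat x^k)-f^*\ge\psi(w^{\iota(k)})-C_0\Lambda\qquad\text{for all } k\in[N].$$

*If $\psi\equiv0$ and $N\ge C_0$, then on the same event $f(\hat x^k)-f^*\ge\Lambda$ for all $k\in[N]$.*

*Proof.* See Appendix A. □

In these instances $h(\cdot,\omega)$ does not depend on $\omega$, so SAA is exact with one sample. The scenario determines only which dual vertex represents which piece.

**Proposition 4** (No uniform rate). *For each $\alpha\in(0,\infty)$, there is $\varepsilon_0>0$, depending only on $\mu\alpha$ and $r$, with the following property. For every $N$, there are an instance in $\mathcal P(G,\mu)$ and a starting point such that, with probability at least $1/2$, each of the first $N$ incumbents generated with constant step $\alpha$ has gap at least $\varepsilon_0G^2/\mu$.*

*Proof.* We construct a periodic plan on the real line. Since $\alpha$ is finite, $b>0$. Let $T=\lceil4/b\rceil$ and $S=\{1,T+1,2T+1,\dots\}\cap[N]$. Let $g_k$ have period $2T$, moving in equal increments from $g_0=b$ to $g_T=-1$ and back to $g_{2T}=b$.

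Then $w^{T+1}=a$ and $w^{2T+1}=0$, so the points are also periodic. Over one period, $\sum_k(g_k-g_{k-1})g_k=\frac12\sum_k(g_k-g_{k-1})^2$. Hence

$$\sum_{k=1}^{2T}(g_k-g_{k-1})w^{k+1}=ab(1+b)-\frac{a(1+b)^2}{T}>0.$$

Call this sum $2T\eta$. Define $\gamma_k(w)=\beta_k+g_kw$, where $\beta_0=0$ and

$$\beta_k=\beta_{k-1}+\eta-(g_k-g_{k-1})w^{k+1}.$$

Then $\gamma_k(w^{k+1})-\gamma_{k-1}(w^{k+1})=\eta$, which gives (10). By the choice of $\eta$, the sequence $\beta_k$ is periodic. Thus we have a plan whose parameters depend only on $\alpha$. Apply Lemma 3 with $\psi\equiv0$, increasing $N$ if necessary, and rescale. □

The constant $\varepsilon_0$ deteriorates as $\alpha$ tends to zero or infinity. Step sizes tuned to $N$ therefore require two further plans.

**Proposition 5.** *There is $a_0\in(0,1/4]$, depending only on $r$, such that the following holds for a constant step. In each case below, there are an instance in $\mathcal P(G,\mu)$ and a starting point for which the stated bound holds for all $3N/4\le k\le N$, with probability at least $1/2$.*

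*(a) If $a\le a_0$ and $N\ge C_ra^{-3/2}$, then $f(\hat x^k)-f^*\ge c_r\sqrt a\,G^2/\mu$.*

*(b) If $a\ge a_0$ and $N\ge C_r$, then $f(\hat x^k)-f^*\ge c_rN^{-1/4}G^2/\mu$.*

*Proof.* Both plans have $S=[N]$.

(a) Let $\eta=a(b+b^2-1)/2$, which lies in $[a/7,a/2]$. Put $\gamma_{2i-1}(w)=-w_i$ and $\gamma_{2i}(w)=\eta-w_i$. The resulting coordinates are

$$w_i^k=0\ \ (k<2i),\qquad w_i^{2i}=a,\qquad w_i^k=a(1+b)b^{k-2i-1}\ \ (k>2i).$$

Substitution gives $\gamma_k(w^{k+1})-\gamma_{k-1}(w^{k+1})=\eta$ for $k\ge2$. Also $|\gamma_k(w^j)|\le2a$ and $\|w^j\|^2\le5a$. This is a plan with $\Lambda=5a$ and $K=14$.

Let $\tilde w$ consist of the coordinates of $w$ with index above $N/4$. Put $R=\sqrt a/16$ and $\psi(w)=[\|\tilde w\|-R]_+$. This function vanishes at $w^k$ for $k<N/2$. For $k\ge3N/4$, at least $1/(4a)$ coordinates of $\tilde w^k$ are at least $ab^{1/a}\ge a/4$. Hence $\psi(w^k)\ge R$.

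The coordinate formula gives $\langle w^i,w^k\rangle\le14ab^{|i-k|}$, while $\psi_i(w^k)>0$ requires $\langle w^i,w^k\rangle>R^2$. This forces $|i-k|\le9/a$, so we may take $p=19/a$. Lemma 3 applies when $N\ge C_ra^{-3/2}$. It gives a gap of at least $R-5C_0a$, which exceeds $R/2$ if $a_0$ is small enough.

(b) For a small $\varepsilon>0$ depending only on $r$, let $n=\lceil\varepsilon N^{1/4}\rceil$ and $R=na/\sqrt{2N}$. We take $N$ large enough that $n\le2\varepsilon N^{1/4}$ and $na\ge12$. Let $v_0=0,v_1,v_2,\dots$ traverse the polygonal path $0,Re_1,Re_2,\dots$, taking $n$ equal steps along each edge. Each step has length at most $a/\sqrt N$.

Put $\gamma_k(w)=\frac12\|v_k\|^2-\langle v_k,w\rangle$. Since $w^{k+1}-v_k=b(w^k-v_k)$, induction gives $\|w^{k+1}-v_k\|\le b/\sqrt N$. Therefore

$$\gamma_{k-1}(w^{k+1})-\gamma_k(w^{k+1})\le\tfrac12\|w^{k+1}-v_{k-1}\|^2\le\frac1{2N}.$$

Also $\|w^k\|\le R$. For small $\varepsilon$, this is a plan with $\eta=1/(2N)$, $\Lambda=2R^2$ and $K=1$.

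Take $\psi(w)=[\max_{i>N/(2n)+1}w_i-R/4]_+$, with each nonzero $\psi_k$ of the form $w_i-R/4$. This function vanishes at $w^k$ for $k<N/2$. Since $\|w^k-v_{k-1}\|\le R/8$, it is at least $R/8$ for $k\ge3N/4$.

Each coordinate of $v_k$ is positive for fewer than $2n$ consecutive indices, so we may take $p=4n$. Then $p\sqrt\Lambda\le16\varepsilon^2\le c_0\eta N$ for small $\varepsilon$. Lemma 3 gives a gap of at least $R/8-2C_0R^2\ge c_rN^{-1/4}$ for large $N$. □

The upper bound combines the usual progress estimate for cutting planes with a strongly convex term [16] with the "be the leader" argument of online learning [8].

**Proposition 6** (Upper bound). *For every instance in $\mathcal P(G,\mu)$ and every $N$, Algorithm 1 with $\alpha_k=\infty$ satisfies*

$$\frac1N\sum_{k=1}^N\mathbf E[f(\hat x^k)-f^*]\le\frac{C_rG^2}{\mu N^{1/4}}.$$

*Proof.* Take $G=\mu=1$. Then $X$ has diameter at most $2$. Add a constant to $q$ so that $\min_Xq=0$. On $X$ we then have $0\le\varphi_k\le3$. Write

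$$p_k=\min_Xf_k,\qquad d_k=\|x^{k+1}-x^k\|,\qquad\Delta_k=kp_k-(k-1)p_{k-1}.$$

If $\bar h$ is the aggregate cut in iteration $k$, strong convexity gives

$$q(x)+\bar h(x)\ge p_{k-1}+\tfrac12\|x-x^k\|^2\qquad(x\in X). \tag{11}$$

Since $f_k\ge q+\frac{k-1}k\bar h$ and $q\ge0$, evaluating at $x^{k+1}$ yields

$$\Delta_k\ge\tfrac12(k-1)d_k^2,\qquad\sum_{k=1}^n\Delta_k=np_n\le n. \tag{12}$$

In particular, $p_k\ge0$ and $p_k-p_{k-1}\le\Delta_k/k$. The new cut at $x^k$ gives $\varphi_k(x^k)-p_k\le2d_k$.

Put $\epsilon_k=2d_k+(\Delta_k+3)/k$. If candidate $k$ is rejected, then (5) and (7) give

$$\varphi_k(\hat x^k)-r\varphi_{k-1}(\hat x^k)<\varphi_k(x^k)-rp_{k-1}.$$

Also $k\varphi_k\ge(k-1)\varphi_{k-1}$, so $\varphi_{k-1}\le\varphi_k+3/k$. It follows that $(1-r)(\varphi_k(\hat x^k)-p_k)\le\epsilon_k$. This inequality also holds after an acceptance.

Let $z_k$ minimize $\varphi_k$ over $X$. Since $p_k\le\varphi_k(z_k)$, strong convexity gives

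$$\|x^k-z_k\|^2\le2\epsilon_k,\qquad\|\hat x^k-z_k\|^2\le\frac{2\epsilon_k}{1-r}. \tag{13}$$

By (12), $\sum_{n<k\le2n}d_k^2\le4$. Two applications of Cauchy–Schwarz give $\sum_{n<k\le2n}\epsilon_k\le9\sqrt n$ and $\sum_{n<k\le2n}\sqrt{\epsilon_k}\le3n^{3/4}$. Since $\epsilon_1\le8$, summing over dyadic blocks gives $\sum_{k\le N}\sqrt{\epsilon_k}=O(N^{3/4})$ on every sample path.

Let $F(x,\omega)=q(x)+h(x,\omega)$. The vertex stored in iteration $k$ is exact at $(x^k,\omega^k)$, and the estimates of earlier samples do not decrease. Hence

$$k\varphi_k(z_k)\ge(k-1)\varphi_{k-1}(z_{k-1})+F(x^k,\omega^k)-2\|z_k-x^k\|.$$

Summing, and using (7) at $x^*$ together with (13), we obtain

$$\sum_{k=1}^N[F(x^k,\omega^k)-F(x^*,\omega^k)]\le O(N^{3/4}).$$

Since $x^k$ is independent of $\omega^k$, taking expectations bounds the total expected gap of the candidates. The function $f$ is 2-Lipschitz, so (13) transfers the bound to the incumbents. □

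For a constant step $\alpha$, define

$$\mathcal E_N(\alpha)\triangleq\sup\ \frac1N\sum_{k=1}^N\mathbf E[f(\hat x^k)-f^*],$$

where the supremum is over $\mathcal P(G,\mu)$ and all starting points.

**Theorem 7** (Worst-case rate of SD). *For Algorithm 1 with a constant step size:*

*(a) $\inf_N\mathcal E_N(\alpha)>0$ for every $\alpha\in(0,\infty)$.*

*(b) For every $N\ge1$,*

$$\frac{c_rG^2}{\mu N^{1/4}}\le\inf_{\alpha\in(0,\infty]}\mathcal E_N(\alpha)\le\mathcal E_N(\infty)\le\frac{C_rG^2}{\mu N^{1/4}}.$$

*Proof.* Part (a) follows from Proposition 4, and the upper bound in (b) is Proposition 6.

For the lower bound, let $N$ be large. Use Proposition 2(a) with $\bar a=a$ if $a\le N^{-1/2}$. Use Proposition 5(a) if $N^{-1/2}<a\le a_0$, noting that $Na^{3/2}\ge N^{1/4}$ in this range. Use Proposition 5(b) if $a\ge a_0$. The finitely many remaining values of $N$ are covered by Proposition 2(a), after decreasing $c_r$. □

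Thus SD with its best constant step needs order $\varepsilon^{-4}$ iterations to guarantee an average gap of $\varepsilon$. SA reaches a gap of $\varepsilon$ in order $\varepsilon^{-1}$ iterations.

## 5 A Modified SD Algorithm with the Optimal Rate

Both defects can be removed. We delete the proximal term and the incumbent test. We also update old cuts with the exact piece of the new sample in place of the lower bound zero. Alternative updates for retained cuts go back to Yakowitz [18], and averaged linearizations are used in [10, 11]. Linear weights, as in [9], avoid a logarithmic factor. Put $W_k=k(k+1)/2$ and $\theta_k=k/W_k$.

**Algorithm 2 (Modified SD).** Start with the cut $0$, with $f_0=q$ and $V_0=\emptyset$. For $k=1,2,\dots$:

1. Compute $x^k=\operatorname{argmin}_Xf_{k-1}$, and delete the cuts with zero multiplier.
2. Draw $\omega^k$ and store an optimal dual vertex at $(x^k,\omega^k)$. Let $\ell_k$ be its piece in scenario $\omega^k$.
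3. Replace each remaining cut $\ell$ by $(1-\theta_k)\ell+\theta_k\ell_k$.
4. Add the cut at $x^k$, giving sample $i$ the weight $i/W_k$. Let $f_k$ be $q$ plus the maximum of the cuts.

The algorithm has no parameters, and it solves one second-stage problem per iteration.

**Theorem 8.** *For every instance in $\mathcal P(G,\mu)$, Algorithm 2 and $\bar x^N=\sum_{k\le N}kx^k/W_N$ satisfy*

$$\mathbf E[f(\bar x^N)-f^*]+\frac\mu2\mathbf E\|x^{N+1}-x^*\|^2\le\frac{8G^2}{\mu(N+1)}.$$

*If (B4) also holds, then $\mathbf E\|\bar x^N-x^*\|\le8G^2/(\mu\rho(N+1))$.*

*Proof.* Take $G=\mu=1$, and keep the notation $p_k$ and $F$ from Proposition 6. Inequality (11), step 3 and strong convexity of $q$ give

$$f_k(x)\ge(1-\theta_k)p_{k-1}+\theta_kF(x^k,\omega^k)-2\theta_k\|x-x^k\|+\tfrac12\|x-x^k\|^2.$$

The last two terms sum to at least $-2\theta_k^2$. Therefore

$$W_kp_k\ge W_{k-1}p_{k-1}+kF(x^k,\omega^k)-4.$$

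By induction, every cut of $f_N$ is a minorant of $\sum_kk\,h(\cdot,\omega^k)/W_N$. Consequently,

$$\sum_{k=1}^N\frac k{W_N}F(x^*,\omega^k)\ge p_N+\tfrac12\|x^{N+1}-x^*\|^2\ge\sum_{k=1}^N\frac k{W_N}F(x^k,\omega^k)-\frac8{N+1}+\tfrac12\|x^{N+1}-x^*\|^2.$$

Take expectations and use convexity of $f$. The last assertion follows from (B4). □

This is the argument for regularized dual averaging [17], applied to the aggregate cut. It shows that the cuts built from stored vertices no longer harm the guarantee, although it does not quantify their benefit. The averaged iterate has the $O(N^{-1})$ distance sought in [12], without (B1), (B3) or (B5).

## 6 Conclusion and Open Questions

Strong convexity does not give SD the worst-case guarantees of SA. Rule (6) can prevent convergence, a fixed proximal term prevents any rate that is uniform in the problem size, and the best constant step gives exactly order $N^{-1/4}$. Algorithm 2 attains the optimal rate while continuing to reuse dual vertices.

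Several questions remain. For unrestricted variable step sizes, our results place the best exponent for the average gap between $1/4$ and $1/2$ without determining it. Our lower bounds in Section 4 allow the problem size to grow, so they leave the dependence on a fixed size open. Finally, all our examples have linear recourse. It would be useful to know whether curvature in the second stage, the other setting of [12], rules them out.

## A Proof of Lemma 3

Constants implicit in $O(\cdot)$ depend only on $K$ and $r$.

**The instance.** Let $\delta=\sqrt{a\eta}/10$, and define

$$P_k=(\delta e_k,w^k),\qquad X=\operatorname{conv}\{P_1,\dots,P_{N+1}\},\qquad q(x)=\tfrac12\|x-P_1\|^2,\qquad\hat x^0=P_1.$$

Write $x=(\delta\lambda,w)$, so that the $\lambda_k$ are barycentric coordinates on $X$. By (9), $0\le q\le\Lambda$ on $X$. Put

$$u=100\Lambda,\qquad\kappa=\frac{10}{1-r},\qquad M_k=100Ku\,\kappa^{1+[10K-k]_+}.$$

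Set $H_1=u$, $H_1'=0$ and $\iota(0)=1$. For $k\ge2$ and $j=\iota(k-1)$, set

$$(H_k,H_k')=\begin{cases}(u,\ M_j),&k\in S,\\ (2M_1,\ (k-j+1)u),&k\notin S.\end{cases}$$

Define the *shared* pieces $s_k$ and the *private* pieces $\ell_k$ by

$$s_k=B+\gamma_k(w)-\tfrac\eta2\lambda_{k+1}+H_k\lambda_k+H_k'\lambda_{\iota(k-1)},\qquad\ell_k=s_k-6\Lambda+M_k\lambda_k+\psi_k(w).$$

Since $\Lambda\le K$, all these pieces are within $O(\sqrt\Lambda)$ of $B$ on $X$. Choose $B=O(1)$ so that they are at least $1$ there. Their gradients have norm $O(1+\Lambda/\delta)=O(1)$.

Let $\tilde\omega$ be uniform on $[N^2]$. The rows of (3) are indexed by $(k,\sigma)\in[N]\times[N^2]$. In scenario $\omega$, row $(k,\sigma)$ equals $\ell_k$ if $\sigma=\omega$, and equals $s_k$ otherwise. The instance belongs to $\mathcal P(C_0,1)$ for a suitable $C_0$.

The first $N$ samples are distinct with probability at least $1/2$. We work on this event, and prove by induction that:

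- $x^k=P_k$, and only cuts created in iteration $k-1$ have positive multipliers when it is computed;
- $\hat x^k=P_{\iota(k)}$.

For $k=1$ this holds, with the initial zero cut counted as created in iteration $0$.

**Step 1: the new cuts.** At $P_k$, the piece $\ell_k$ exceeds $s_k$, and its value is at least $B+M_k+93\Lambda+\psi(w^k)$. For $l\ne k$, both $s_l$ and $\ell_l$ are at most $B+M_k+\Lambda+\psi(w^k)$ there. A solve at $(P_k,\omega)$ therefore returns row $(k,\omega)$.

Say that sample $i$ *owns* $\ell_l$ if row $(l,\omega^i)$ is stored. The piece $\ell_l$ is owned by sample $l$. In the two-solve version, it is also owned by the samples drawn while $P_l$ is the incumbent. It thus has at most $K+1$ owners.

Let $k\ge2$ and $j=\iota(k-1)$. At each of $P_k$ and $P_j$, the choice of $H_k$ and $H_k'$ gives

$$s_k\ge s_l+u-2\Lambda>s_l+6\Lambda\qquad(l<k).$$

The selection in (4) is therefore as follows. At $P_k$, sample $k$ uses $\ell_k$. At $P_j$, the owners of $\ell_j$ use $\ell_j$. Every other sample $i<k$ uses $s_k$, unless it owns a piece $\ell_l$ whose term $\psi_l$ is positive at the point concerned. If sample $k$ does not own $\ell_j$ and $\psi_k\equiv0$, it uses $\ell_k$ at $P_j$.

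Let $h_k^+$ and $h_k^-$ be the new cuts at $P_k$ and $P_j$. Call $k$ *early* if $k<N/2$ or $\psi\equiv0$, and *late* otherwise. For early $k$,

$$h_k^+=s_k+\frac{M_k\lambda_k-6\Lambda}k. \tag{14}$$

For early $k\ge2$, at least two samples use private pieces in $h_k^-$, and the rest use $s_k$. At any $P_l$ with $l>k$, each of those private pieces is at least $3.5\Lambda$ below $s_k$. Hence

$$h_k^-(P_l)<h_k^+(P_l)\qquad(l>k). \tag{15}$$

For $k=1$ the two cuts coincide, and (14) still holds.

If $\psi\not\equiv0$, at most $(K+1)(p+2)$ samples use a piece other than $s_k$ in either cut. Thus, for sufficiently small $c_0$,

$$\max_X|h_k^\pm-s_k|=O(p\sqrt\Lambda/N)\le\eta/10\qquad(k\ge N/4). \tag{16}$$

In this case the hypothesis also gives $N\ge1/c_0$. So (16) applies to both $k$ and $k-1$ whenever $k$ is late.

**Step 2: the incumbent test.** The selections above for early $k$, and (16) for late $k$, give

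$$H_k-u\le\varphi_k(P_k)-B\le H_k+u+M_k/k,\qquad f_k(P_{k+1})\ge B-u, \tag{17}$$

and, for $k\ge2$,

$$H_k'-u\le\varphi_k(P_j)-B\le H_k'+2u+\frac{k-j+1}kM_j. \tag{18}$$

If $k\notin S$, then

$$\varphi_k(P_k)\ge B+2M_1-u>B+(K+3)u+M_1\ge\varphi_k(P_j).$$

By (7), the candidate is rejected.

Suppose that $k\in S$ and $k\ge2$. Apply (17) and (18) in iterations $k$ and $k-1$. The observed and predicted decreases satisfy

$$f_k(P_j)-f_k(P_k)\ge M_j-M_k/k-3u,$$

$$f_{k-1}(P_j)-f_{k-1}(P_k)\le(K+3)u+\frac{k-j}{k-1}M_j.$$

Note that $(K+6)u\le M_j/\kappa$. If $j<10K$, then $M_k\le M_j/\kappa$. The observed decrease then exceeds $r$ times the predicted decrease by at least $(1-r-2/\kappa)M_j>0$. If $j\ge10K$, the observed decrease is at least $0.9M_j-3u$, and the predicted decrease is at most $0.1M_j+(K+3)u$. In both cases the candidate is accepted. Hence $\hat x^k=P_{\iota(k)}$.

**Step 3: the next candidate.** Consider

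$$q(x)+s_k(x)+\frac{\|x-P_{\iota(k)}\|^2}{2\alpha}$$

at $P_{k+1}$. Its gradient in $w$ vanishes, by the definition of $w^{k+1}$. Its derivative in the direction $P_l-P_{k+1}$, for $l\ne k+1$, is therefore at least

$$\frac\eta2-\frac{2\delta^2}a=0.48\,\eta. \tag{19}$$

This derivative remains positive when $s_k$ is replaced by $h_k^+$ for early $k$, by (14). For late $k$ it remains positive with either new cut, by (16). For early $k$, the cut $h_k^+$ is the larger new cut at $P_{k+1}$, by (15). It therefore suffices to show that all old cuts are strictly below $h_k^+$ at $P_{k+1}$.

For $k=1$, the only old cut is zero. For $k\ge2$, the old cuts are among $\frac{k-1}kh_{k-1}^\pm$. Since $h_{k-1}^\pm\ge1$ on $X$, the scaling lowers them by at least $1/N$. By (10),

$$s_{k-1}(P_{k+1})-1/N\le s_k(P_{k+1})-\eta/2. \tag{20}$$

For early $k$, (14), (15) and (20) bound the old cuts at $P_{k+1}$ by

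$$s_k(P_{k+1})-\frac\eta2-\frac{6\Lambda}{k-1}<h_k^+(P_{k+1}).$$

For late $k$, (16) and (20) place them at least $\eta/2-\eta/5$ below $h_k^+(P_{k+1})$.

Thus $P_{k+1}$ solves the next master problem, and all old cuts have zero multipliers. This completes the induction.

**Step 4: the gap.** For $k\le N$,

$$f(P_k)\ge\ell_k(P_k)\ge B+u+\psi(w^k).$$

Since $\psi(w^1)=0$, we also have $f^*\le f(P_1)\le B+O(\Lambda)$. This proves the first assertion.

If $\psi\equiv0$, evaluate $f$ at the barycenter of $X$, where every $\lambda_k$ equals $1/(N+1)$. This gives $f^*\le B+2\Lambda+O(\Lambda/N)$, which is at most $B+3\Lambda$ for $N\ge C_0$. Since $u=100\Lambda$, the second assertion follows. □
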